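# Double-Step Alternating Descent Ascent for Training Overparameterized GANs: Global Convergence at a Nearly Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-timescale gradient methods for nonconvex-nonconcave minimax problems are largely motivated by generative adversarial networks (GANs). However, their theory does not tell whether a GAN learns its data distribution, because (i) the local guarantees need non-degeneracy conditions that overparameterized networks violate, and (ii) the global guarantees need convexity-type conditions. We remove both obstacles for unregularized two-layer GANs. All weights are trained by a single-loop *double-step alternating* method whose extrapolation is as large as its timescale separation. Consider any smooth positive density on a sphere of any dimension, and any small $\delta>0$. We prove that, from random initialization, $\tilde O(n^{\delta})$ iterations on $n$ samples give a generator whose density has relative error $\tilde O(n^{-1/2+2\delta})$ at every point. In particular, no mode is lost, and no estimator can do better than $n^{-1/2}$.

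## 1. Introduction

Training a GAN (Goodfellow et al., 2014) means solving a nonconvex-nonconcave problem

$$\min_{x}\max_{y} f(x,y),$$

where $x$ parameterizes a generator and $y$ a discriminator. In supervised learning, gradient descent provably trains wide networks to global optimality (Du et al., 2019). In contrast, gradient descent ascent (GDA) on a GAN can cycle or lose modes of the data. Chae et al. (2023) therefore asked whether gradient methods can train GANs as effectively as classifiers, and proposed to approach this question through *local minimax points* (Jin et al., 2020).

Following this program, Kim & Kim (2024) introduced the *double-step alternating* update, in which the max player responds to an extrapolated move of the min player. They showed that it stabilizes non-strict local minimax points that earlier two-timescale methods miss. Yet local stability does not say where training goes from its initialization. General theory is unlikely to say so either, since even constrained stationary points require exponentially many queries in the worst case (Bernasconi et al., 2026).

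This paper returns to the motivating question, and proves that a double-step method trains a finite GAN to the data distribution. Section 4 describes two limitations of the existing theory. Our contributions are as follows.

- **Stability without Non-Degeneracy.** In Section 5, we raise the extrapolation factor from $\sqrt\tau$ to the full timescale separation $\tau$. The resulting method follows any approximate trajectory along which the max player's displacement is integrable in time. No lower bound on a singular value is needed.

- **A Global Path to the Data.** In Section 6, we construct such trajectories, with residual $O(\tau^{-N})$ for every $N$, from the initial generator to one that produces the data distribution.

- **Global Convergence.** In Section 7, we conclude that, for every $\delta>0$, the GAN learns any smooth positive density to pointwise relative error $\varepsilon$. It uses $O(\varepsilon^{-\delta})$ iterations and $O(\varepsilon^{-2-\delta})$ samples and neurons. The constants depend on the density and the dimension, but the exponents and the algorithm's tuning do not.

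The target need not be close to the initial distribution. We use no gradient penalty, weight decay, clipping, injected noise or inner loop. To our knowledge, this is the first published-literature guarantee of its kind: a finite GAN, trained by a single-loop gradient method, learns a nonparametric class of distributions at a nearly optimal rate.

## 2. Related Work

**Finding Local Minimax Points.** Jin et al. (2020), Chae et al. (2024) and Kim & Kim (2024) relate the stable points of two-timescale methods to local minimax points. Hu & Simchi-Levi (2026) find calm local minimax points with a nonsingular Hessian, using gradients and comparisons. These works do not address the distribution learned by a GAN.

**Convergence of GAN Training.** Nagarajan & Kolter (2017) and Mescheder et al. (2018) prove local convergence, the latter with gradient penalties. Global results cover one-layer generators (Lei et al., 2020) and hierarchical sparse models (Allen-Zhu & Li, 2023). Closest to our setting, Balaji et al. (2021) treat a wide generator and a regularized linear discriminator, which matches the mean of the data. Their general theorem assumes a lower bound on the smallest singular value of a Jacobian, and they leave its verification for richer discriminators open. Statistical rates for GANs (Liang, 2021; Stéphanovitch et al., 2024) assume that the game has been solved globally.

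**Flows of Measures.** Huang & Zhang (2023) prove convergence of an idealized flow with an exactly optimal discriminator. For kernel discrepancy flows, Arbel et al. (2019) obtain convergence under conditions on the trajectory. Chizat et al. (2026) obtain global rates for the Coulomb kernel and local rates for smoother Riesz kernels. The mixture path that appears below is due to Moser (1965), and is also the ideal path of Sobolev descent (Mroueh et al., 2019). Here it arises from parameter updates alone.

**Extrapolated Updates.** Optimism and anticipation were proposed for GANs by Daskalakis et al. (2018) and Schäfer et al. (2020). Lee et al. (2024) analyze alternating extrapolation for strongly-convex-strongly-concave and bilinear games. Apart from its warm-up, our update is one-sided generalized optimism (Mokhtari et al., 2020), also known as proportional-integral control (Stooke et al., 2020). Ramirez & Lacoste-Julien (2025) identify it with an augmented Lagrangian method. Our contribution is its global analysis under large extrapolation.

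## 3. Preliminaries

### 3.1. Notations and Problem Setting

Let $d\ge1$, let $\mathbb S$ be the unit sphere of $\mathbb R^{d+1}$, and let $\sigma$ be its uniform probability measure. Densities and means are taken with respect to $\sigma$. The operators $\nabla_{\mathbb S}$, $\operatorname{div}$ and $\Delta$ are those of $\mathbb S$, and $\Delta^{-1}$ acts on functions of mean zero.

**Assumption 1** (Data). *The data $\xi_1,\dots,\xi_n$ are i.i.d. with a density $p\in C^\infty(\mathbb S)$, $p>0$. The latent codes $\zeta_1,\dots,\zeta_n$ are i.i.d. from $\sigma$.*

For $\omega=(w,b)\in\mathbb R^{d+1}\times\mathbb R$, define the squared ReLU neuron and its normalized version

$$\psi_\omega(\zeta):=(w^\top\zeta+b)_+^2,\qquad \Phi_\omega(\xi):=\psi_\omega(\xi/\|\xi\|)\,\big(1,\ \|\xi\|-1\big)\in\mathbb R^2 .$$

Only the values of $\Phi_\omega$ on the shell $\Sigma:=\{\frac12\le\|\xi\|\le2\}$ will matter. To define it everywhere, we multiply it by a fixed function in $C_c^\infty(\mathbb R^{d+1}\setminus\{0\})$ that equals 1 on $\Sigma$. The two networks are

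$$G_x(\zeta):=\zeta+\frac1{\sqrt m}\sum_{j=1}^m\alpha_j\psi_{\omega_j}(\zeta),\qquad D_y(\xi):=\frac1{\sqrt m}\sum_{j=1}^m\beta_j^\top\Phi_{\omega_j'}(\xi),$$

where $x=(\alpha_j,\omega_j)_j$ and $y=(\beta_j,\omega'_j)_j$, with $\alpha_j\in\mathbb R^{d+1}$ and $\beta_j\in\mathbb R^2$. Thus the discriminator normalizes its input and has a second head for the distance to the sphere.

At the initial point $(x_0,y_0)$, all $\alpha_j$ and $\beta_j$ are zero. All hidden weights are i.i.d. from $\pi:=\sigma\otimes\mathrm{Unif}[-2,2]$. The objective is

$$f(x,y):=\frac1n\sum_{i=1}^n\Big[\ell\big(D_y(G_x(\zeta_i))\big)+\ell\big(-D_y(\xi_i)\big)\Big].\tag{1}$$

**Assumption 2** (Loss). *The derivative $\ell'$ is $\Lambda$-Lipschitz and $\ell'(0)=1$.*

This includes the Wasserstein loss $\ell(u)=u$ (Arjovsky et al., 2017), with $\Lambda=0$. It also includes the original loss $\ell(u)=-2\log(1+e^{-u})$. We write

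$$c(x):=\nabla_yf(x,y_0),\qquad J(x):=Dc(x).$$

### 3.2. The Network Kernel

Define the following operators, acting componentwise:

$$\Psi A(\zeta):=\int\psi_\omega(\zeta)A(\omega)\,d\pi(\omega),\qquad \Psi^*u(\omega):=\int\psi_\omega u\,d\sigma,\qquad \Theta:=\Psi\Psi^* .$$

The next lemma is a spherical form of the spline representation of Bach (2023).

**Lemma 3.1.** *The operator $\Theta$ multiplies spherical harmonics of degree $i\ge0$ by a number $\lambda_i>0$, and $\lambda_i\asymp(1+i)^{-(d+5)}$.*

Hence $\Theta$ and $\Theta^{-1}$ are continuous on $C^\infty(\mathbb S)$ and commute with rotations. Let $r:=(d+5)/2$. We equip the Sobolev space $\mathcal X:=H^r(\mathbb S;\mathbb R^{d+1})$ with the equivalent, rotation-invariant norm $\|G\|_{\mathcal X}:=\|\Theta^{-1/2}G\|_{L^2}$.

### 3.3. Sobolev Calculus

Since $r>d/2+1$, the following standard facts apply. For (F1) and (F2), see Taylor (2011, Chapter 13). For (F3), see Ebin & Marsden (1970) and Inci et al. (2013), whose Appendix B treats non-integer orders.

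- **(F1)** The spaces $H^{r-1}$ and $H^r$ are Banach algebras, and $H^r$ embeds in $C^1$.
- **(F2)** For smooth $F$, the map $G\mapsto F\circ G$ is smooth on $H^r$. Moreover, $\|F\circ G\|_{H^r}\le C(1+\|G\|_{H^r})$, where $C$ depends only on bounds for $\|G\|_\infty$ and for finitely many derivatives of $F$.
- **(F3)** If $g\in H^r$ is a $C^1$ diffeomorphism of $\mathbb S$, then composition on the right with $g$ or $g^{-1}$ preserves $H^{r-1}$ and $H^r$.

## 4. Stability and Limitations of the Double-Step Alternating Update

### 4.1. Spectrum at a GAN Solution

For this section only, take $\ell(u)=u$ and freeze the hidden layer of the discriminator. Then $f(x,y)=\langle c(x),y\rangle$, and any $(x^*,0)$ with $c(x^*)=0$ is a non-strict local minimax point.

Consider alternating GDA with step sizes $\eta/\tau$ and $\eta$, where $\nabla_yf$ is evaluated at $x_k+\theta(x_{k+1}-x_k)$. Each singular value $\mu\in(0,1/\eta)$ of $J(x^*)$ contributes two eigenvalues $z$ to the linearized update, given by

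$$(z-1)^2+\frac{\eta^2\mu^2}{\tau}\big(1+\theta(z-1)\big)=0 .$$

For plain alternation, $\theta=1$, their product is 1 for every $\tau$, so there is no contraction. The choice $\theta=\sqrt\tau$ of Kim & Kim (2024) contracts at a rate of order $\eta^2\mu^2/\sqrt\tau$. For $\theta=\tau\to\infty$, the two roots are

$$z=1-\eta^2\mu^2+O(\tau^{-1})\qquad\text{and}\qquad z=1-\tau^{-1}+O(\tau^{-2}).$$

To leading order, the slow root no longer depends on $\mu$, as in a damped Newton method. This suggests the choice $\theta=\tau$.

### 4.2. Two Limitations of the Existing Theory

1. At a solution, both $\nabla^2_{yy}f$ and the restricted Schur complement vanish, so Assumption 3 of Kim & Kim (2024) fails. Moreover, $J$ has $2m$ rows and a bounded Frobenius norm. Its smallest singular value therefore tends to zero as the width grows.
2. Their global result assumes that $f$ is star-convex-star-concave. Applied to both $y$ and $-y$, this condition forces $c$ to be affine.

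## 5. Addressing the First Limitation: Full Extrapolation

### 5.1. The Method

Fix a smooth nondecreasing warm-up function $a:\mathbb R\to[0,1]$ that vanishes exactly on $(-\infty,0]$ and equals 1 on $[1,\infty)$. We write

$$h:=1/\tau,\qquad a_k:=a((k+1)h),\qquad \kappa:=\eta_x\eta_y .$$

> **Algorithm 1** Double-step alternating GDA with full extrapolation
>
> **Input:** $(x_0,y_0)$, step sizes $\eta_x,\eta_y$, timescale separation $\tau$, horizon $K$
>
> **for** $k=0,\dots,K-1$ **do**
>
> $$x_{k+1}=x_k-\frac{\eta_x}{\tau}\nabla_xf(x_k,y_k)$$
>
> $$y_{k+1}=y_k+\eta_y\Big[a_k\nabla_yf(x_k,y_k)+\tau\big(\nabla_yf(x_{k+1},y_k)-\nabla_yf(x_k,y_k)\big)\Big]$$
>
> **end for**

*Remark 5.1.* After the warm-up, Algorithm 1 has the same linearization as the update of Section 4.1 with $\theta=\tau$. It extrapolates gradients instead of iterates, so it never evaluates the discriminator on a distant generator. Our results concern this form of the update, and not the extragradient method of Kim & Kim (2024).

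### 5.2. Stability along Approximate Orbits

**Definition 1.** *A finite sequence $(x_k,v_k)$ is a* **$\rho$-orbit** *if each of its steps satisfies*

$$\|x_{k+1}-x_k+hJ(x_k)^\top v_k\|\le\rho,$$

$$\big\|v_{k+1}-v_k-\kappa\big[a_kc(x_k)+\tau(c(x_{k+1})-c(x_k))\big]\big\|\le\rho .$$

When $f(x,y)=\langle c(x),y-y_0\rangle$, Algorithm 1 is a $0$-orbit with $v_k=\eta_x(y_k-y_0)$. The next result holds for any $C^1$ map $c$ between Euclidean spaces.

**Theorem 5.1.** *Given $\kappa\in(0,1]$ and $L,M>0$, there exist $\Gamma$ and $\tau_0$ with the following property. Let $\tau\ge\tau_0$, $\tau\le K\le\tau^{3/2}$ and $0<\rho\le K^{-3}$. Let $(\bar x_k,\bar v_k)_{k\le K}$ be a $\rho$-orbit such that*

$$h\sum_{k<K}\|\bar v_k\|\le M,\qquad \kappa\|J(\bar x_k)\|^2\le1\quad(k\le K),$$

*and let $J$ be $L$-Lipschitz on the ball of radius $M+2$ around $\bar x_0$. Then every $\rho$-orbit $(x_k,v_k)_{k\le K'}$ with $K'\le K$ and the same initial point satisfies*

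$$\|x_k-\bar x_k\|\le\Gamma K\rho,\qquad\|v_k-\bar v_k\|\le1\qquad(k\le K').$$

Errors thus accumulate only linearly, however degenerate $J$ is. It remains to find one approximate orbit that ends at the data.

## 6. Addressing the Second Limitation: A Global Path to the Data

In this section, the networks have infinite width and expectations are exact.

### 6.1. Lifting the Mixture Path

Let $p_s:=1-s+sp$, and let $I\supset[0,1]$ be an open interval on which $p_s>0$. Let $\mathcal O\subset\mathcal X$ be the open set of nowhere vanishing $G$ for which $g:=G/\|G\|$ is an orientation-preserving $C^1$ diffeomorphism of $\mathbb S$. On $I\times\mathcal O$, define

$$\mathcal C(s,G):=\big((p_s\circ g)\operatorname{Jac}g-1,\ \ \|G\|-1\big)\in H_0^{r-1}\times H^r .$$

Here $\|G\|$ is the pointwise norm, $\operatorname{Jac}$ is the Jacobian determinant, and the subscript 0 means mean zero. Then $\mathcal C(s,G)=0$ exactly when $G$ maps into $\mathbb S$ and pushes $\sigma$ forward to $p_s$.

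Write $\mathcal L:=D_G\mathcal C$. We will see that $\mathcal L$ is surjective, so it has a least-norm right inverse $\mathcal L^\dagger:=\mathcal L^*(\mathcal L\mathcal L^*)^{-1}$.

**Theorem 6.1.** *Under Assumption 1, the equation*

$$\partial_sT_s=-\mathcal L(s,T_s)^\dagger\,(\partial_s\mathcal C)(s,T_s),\qquad T_0=\mathrm{id},\tag{2}$$

*has a solution in $\mathcal O$ on all of $[0,1]$. The map $(s,\zeta)\mapsto T_s(\zeta)$ is $C^\infty$, and $T_s$ is a diffeomorphism of $\mathbb S$ that pushes $\sigma$ forward to $p_s$.*

Many generator paths produce the densities $p_s$. Gradient updates select the one with least-norm velocity, and the issue is whether this particular path blows up. Moser's velocity field is a competitor in the least-norm problem. Because the outputs are bounded, (F2) shows that this competitor grows only linearly in $\|T_s\|_{\mathcal X}$, which excludes blow-up.

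### 6.2. Approximate Orbits of Every Order

An infinite-width discriminator is a pair $\phi=(\phi_1,\phi_2)$ of functions on $\mathbb S$, acting through

$$\tilde\phi(\xi):=\phi_1(\xi/\|\xi\|)+(\|\xi\|-1)\,\phi_2(\xi/\|\xi\|).$$

It sees a generator through the pair of densities

$$\mathcal M(G):=\Big(\frac1{\operatorname{Jac}g},\ \frac{\|G\|-1}{\operatorname{Jac}g}\Big)\circ g^{-1}.$$

For curves $G(t)$ and $\phi(t)$, put $q(t):=\mathcal M(G(t))-(p,0)$. At time $t=kh$, their residuals in the infinite-width version of Definition 1 are measured by

$$\mathsf R_G(t):=\frac{G(t+h)-G(t)}h+\Theta\big[\nabla\tilde\phi(t)\circ G(t)\big],$$

$$\mathsf R_D(t):=\frac{q(t+h)-q(t)}h+a(t+h)q(t)-\frac1\kappa\Theta^{-1}\big[\phi(t+h)-\phi(t)\big].$$

Finally, let $s(t):=1-\exp(-\int_0^ta)$.

**Theorem 6.2.** *Suppose Assumption 1 holds, and fix $N\ge1$ and $\kappa>0$. For all sufficiently small $h>0$, there are smooth curves $G(t)\in\mathcal O\cap C^\infty$ and $\phi(t)\in C^\infty$, with $G(0)=\mathrm{id}$ and $\phi(0)=0$, such that*

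$$G(t)=T_{s(t)}+O(h),\qquad\phi(t)=O(e^{-t/2}),\qquad \mathsf R_G(t),\mathsf R_D(t)=O(h^N),$$

$$q(kh)=O(e^{-kh/2}+h^N).$$

*These bounds hold in every $C^i(\mathbb S)$ norm, uniformly in $h$, in $t\ge0$ and in integers $k\ge0$.*

The path deviates from the mixture by $O(h)$, but its final error is $O(h^N)$. This is why a slowly growing $\tau$ suffices. Combining a high-order approximate solution with a stability estimate is an idea that goes back to Strang (1964).

## 7. Global Convergence of GAN Training

**Theorem 7.1.** *Suppose Assumptions 1 and 2 hold, and fix $\delta\in(0,1/8)$ and $\kappa\in(0,10^{-4}]$. There exist $C$ and $n_0$, depending only on $p,d,\delta,\kappa$ and the fixed warm-up and cutoff functions, for which the following holds. Let $m\ge n\ge n_0$, and run Algorithm 1 on (1) with*

$$\tau=n^\delta,\qquad K=\lceil\tau\log n\rceil,\qquad\eta_x\eta_y=\kappa,\qquad0<\eta_y\le1,\qquad\eta_y\Lambda\le n^{-1/2}.$$

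*Then, with probability at least $1-1/n$, each $g_k:=G_{x_k}/\|G_{x_k}\|$ with $k\le K$ is a $C^1$ diffeomorphism of $\mathbb S$. On the same event, the density $\hat p_k$ of $g_k(\zeta)$, for a fresh $\zeta\sim\sigma$, satisfies*

$$\sup_{\mathbb S}\Big|\frac{\hat p_K}p-1\Big|+\sup_{\mathbb S}\big|\|G_{x_K}\|-1\big|\le C\,n^{-1/2+2\delta}(\log n)^{3/2},\tag{3}$$

$$\max_{k\le K}\ \sup_{\mathbb S}\big|\hat p_k-p_{s(k/\tau)}\big|\le C/\tau .\tag{4}$$

*The constants are uniform over any compact set of positive densities in a finite-dimensional subspace of $C^\infty(\mathbb S)$.*

For the Wasserstein loss, one may take $\eta_x=\eta_y=0.01$ for every target and dimension. The left side of (3) also bounds, up to a constant, the $W_1$ distance from the law of $G_{x_K}(\zeta)$ to the data distribution. So the last iterate is nearly *globally* minimax optimal for the population game against all 1-Lipschitz discriminators.

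Irregular targets, including those with atoms or lower-dimensional support, can be handled by perturbing the data once.

**Corollary 7.2.** *For every $d$ and $\varepsilon>0$, there are integers $j$ and $n$ such that the following holds for every probability measure $\nu$ on $\mathbb S$. Replace each of $n$ i.i.d. samples $\xi_i\sim\nu$ by an independent draw with density proportional to $(2+\xi_i^\top\xi)^j$, and train as in Theorem 7.1. With probability at least $1-\varepsilon$, the law of $G_{x_K}(\zeta)$ is within $\varepsilon$ of $\nu$ in $W_1$.*

## 8. Examples

**Example 1** (No mode collapse). Let $p(\xi)\propto\sum_i\gamma_i\exp(\mu_i^\top\xi)$, with $\gamma_i>0$, be any finite von Mises–Fisher mixture. Its modes may be widely separated and unbalanced. By (3), the normalized output assigns to every measurable set its true probability, up to a factor $1+\tilde O(n^{-1/2+2\delta})$. By (4), all modes are acquired at the same speed.

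**Example 2** (Near optimality). Consider the two densities $1$ and $1+e_1^\top\xi/(2\sqrt n)$. For all $n$, they lie in one compact one-parameter family. The $\chi^2$ divergence between their $n$-fold products is at most $e^{1/4}-1$, so the total variation distance is below $1/3$. No function has relative error below $1/(6\sqrt n)$ with respect to both. Hence every estimator has at least this error with probability at least $1/3$ under one of them. The exponent in (3) is therefore optimal up to $2\delta$.

## 9. Conclusion

We showed that a fully extrapolated double-step alternating update trains unregularized two-layer GANs to every smooth positive density on the sphere, at a nearly optimal statistical rate. This answers the question motivating Chae et al. (2023) and Kim & Kim (2024) in the wide-network setting in which it was answered for supervised learning.

The result has limits. It concerns a prescribed horizon and not the limit $k\to\infty$. The constants are not explicit and may grow quickly with the dimension. The hidden weights move little, as in lazy training (Chizat et al., 2019), although the generated distribution changes by order one. For nonlinear losses, our step sizes keep the discriminator where the loss is almost linear. Feature learning and rates for data on unknown manifolds remain open.

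## References

Allen-Zhu, Z. and Li, Y. Forward super-resolution: How can GANs learn hierarchical generative models for real-world distributions. In *ICLR*, 2023.

Arbel, M., Korba, A., Salim, A., and Gretton, A. Maximum mean discrepancy gradient flow. In *NeurIPS*, 2019.

Arjovsky, M., Chintala, S., and Bottou, L. Wasserstein generative adversarial networks. In *ICML*, 2017.

Bach, F. On the relationship between multivariate splines and infinitely-wide neural networks. arXiv:2302.03459, 2023.

Balaji, Y., Sajedi, M., Kalibhat, N. M., Ding, M., Stöger, D., Soltanolkotabi, M., and Feizi, S. Understanding overparameterization in generative adversarial networks. In *ICLR*, 2021.

Bernasconi, M., Castiglioni, M., Celli, A., and Hollender, A. Min-max optimization requires exponentially many queries. arXiv:2605.13806, 2026.

Chae, J., Kim, K., and Kim, D. Open problem: Is there a first-order method that only converges to local minimax optima? In *COLT*, 2023.

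Chae, J., Kim, K., and Kim, D. Two-timescale extragradient for finding local minimax points. In *ICLR*, 2024.

Chizat, L., Oyallon, E., and Bach, F. On lazy training in differentiable programming. In *NeurIPS*, 2019.

Chizat, L., Colombo, M., Colombo, R., and Fernández-Real, X. Quantitative convergence of Wasserstein gradient flows of kernel mean discrepancies. arXiv:2603.01977, 2026.

Daskalakis, C., Ilyas, A., Syrgkanis, V., and Zeng, H. Training GANs with optimism. In *ICLR*, 2018.

Du, S. S., Zhai, X., Póczos, B., and Singh, A. Gradient descent provably optimizes over-parameterized neural networks. In *ICLR*, 2019.

Ebin, D. G. and Marsden, J. Groups of diffeomorphisms and the motion of an incompressible fluid. *Ann. of Math.*, 92:102–163, 1970.

Goodfellow, I., et al. Generative adversarial nets. In *NeurIPS*, 2014.

Hu, H. and Simchi-Levi, D. Beyond second-order stationarity: Finding local minimax points with gradient and comparison oracles. arXiv:2611.38362, 2026.

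Huang, Y.-J. and Zhang, Y. GANs as gradient flows that converge. *JMLR*, 24, 2023.

Inci, H., Kappeler, T., and Topalov, P. On the regularity of the composition of diffeomorphisms. *Mem. Amer. Math. Soc.*, 226, 2013.

Jin, C., Netrapalli, P., and Jordan, M. I. What is local optimality in nonconvex-nonconcave minimax optimization? In *ICML*, 2020.

Kim, K. and Kim, D. Double-step alternating extragradient with increasing timescale separation for finding local minimax points: Provable improvements. In *ICML*, 2024.

Lee, J., Cho, H., and Yun, C. Fundamental benefit of alternating updates in minimax optimization. In *ICML*, 2024.

Lei, Q., Lee, J. D., Dimakis, A. G., and Daskalakis, C. SGD learns one-layer networks in WGANs. In *ICML*, 2020.

Liang, T. How well generative adversarial networks learn distributions. *JMLR*, 22, 2021.

Mescheder, L., Geiger, A., and Nowozin, S. Which training methods for GANs do actually converge? In *ICML*, 2018.

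Mokhtari, A., Ozdaglar, A., and Pattathil, S. A unified analysis of extra-gradient and optimistic gradient methods for saddle point problems: Proximal point approach. In *AISTATS*, 2020.

Moser, J. On the volume elements on a manifold. *Trans. Amer. Math. Soc.*, 120:286–294, 1965.

Mroueh, Y., Sercu, T., and Raj, A. Sobolev descent. In *AISTATS*, 2019.

Nagarajan, V. and Kolter, J. Z. Gradient descent GAN optimization is locally stable. In *NeurIPS*, 2017.

Ramirez, J. and Lacoste-Julien, S. Dual optimistic ascent (PI control) is the augmented Lagrangian method in disguise. arXiv:2509.22500, 2025.

Schäfer, F., Zheng, H., and Anandkumar, A. Implicit competitive regularization in GANs. In *ICML*, 2020.

Stéphanovitch, A., Aamari, E., and Levrard, C. Wasserstein generative adversarial networks are minimax optimal distribution estimators. *Ann. Statist.*, 52, 2024.

Stooke, A., Achiam, J., and Abbeel, P. Responsive safety in reinforcement learning by PID Lagrangian methods. In *ICML*, 2020.

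Strang, G. Accurate partial difference methods II: Non-linear problems. *Numer. Math.*, 6:37–46, 1964.

Taylor, M. E. *Partial Differential Equations III*. Springer, second edition, 2011.

## A. Proofs for Section 3

### A.1. Proof of Lemma 3.1

The kernel of $\Theta$ is rotation invariant. By the Funk–Hecke formula, $\Theta$ acts on harmonics of degree $i$ by a scalar $\lambda_i\ge0$.

Suppose that $\lambda_i=0$, and let $Y\neq0$ be such a harmonic. Then $\Psi^*Y=0$ on $\mathbb S\times[-2,2]$. Differentiate three times in $b$, in the sense of distributions. This shows that the image of the measure $Y\,d\sigma$ under $\zeta\mapsto w^\top\zeta$ vanishes for every $w\in\mathbb S$. So the Fourier transform of $Y\,d\sigma$ vanishes, which is a contradiction.

For $u,u'\in[-1,1]$, let $\bar u=(u+u')/2$ and $e=|u-u'|/2$. Then

$$\int_{-2}^2(u+b)_+^2(u'+b)_+^2\,db=\int_e^{2+\bar u}(t^2-e^2)^2\,dt=\text{polynomial}(u,u')-\tfrac8{15}e^5 .$$

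Set $u=w^\top\zeta$ and $u'=w^\top\zeta'$, and average over $w$. The kernel is therefore a polynomial in $t=\zeta^\top\zeta'$ minus a positive multiple of $(1-t)^{5/2}$.

Let $P_i$ be the Gegenbauer polynomial of $\mathbb S$ with $P_i(1)=1$. Rodrigues' formula and $i$ integrations by parts give

$$\int_{-1}^1(1-t)^{5/2}P_i(t)(1-t^2)^{d/2-1}dt=c_d\,\frac{\Gamma(i-5/2)}{\Gamma(i+d+5/2)},$$

where $c_d\ne0$ does not depend on $i$. The polynomial part affects only finitely many degrees, so Stirling's formula completes the proof. □

## B. Proofs for Section 5

### B.1. Proof of Theorem 5.1

Write $e_k:=x_k-\bar x_k$, $w_k:=v_k-\bar v_k$, $J_k:=J(\bar x_k)$ and $R_k:=h\sum_{j<k}a_jJ_je_{j+1}$. Define $E_k$ and $u_k$ by

$$hw_k=\kappa(J_ke_k+R_k+E_k),\qquad e_{k+1}=e_k-hJ_k^\top w_k-u_k,\tag{5}$$

and consider the energy

$$V_k:=\Big(\|e_k\|^2+\frac{\kappa}{ha_k}\|R_k\|^2\Big)^{1/2},\qquad V_0=0 .$$

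**Energy inequality.** Let $b_0:=J_ke_k$ and $b_1:=J_ke_{k+1}$. Since $\|e_{k+1}-e_k\|^2\ge\kappa\|b_1-b_0\|^2$, we obtain from (5)

$$\begin{aligned}\|e_{k+1}\|^2-\|e_k\|^2&=2\langle e_{k+1},e_{k+1}-e_k\rangle-\|e_{k+1}-e_k\|^2\\&\le-\kappa\|b_0\|^2-\kappa\|b_1\|^2-2\kappa\langle b_1,R_k+E_k\rangle-2\langle e_{k+1},u_k\rangle .\end{aligned}$$

Since $a_{k+1}\ge a_k$ and $R_{k+1}=R_k+ha_kb_1$, we also have

$$\frac\kappa{ha_{k+1}}\|R_{k+1}\|^2-\frac\kappa{ha_k}\|R_k\|^2\le2\kappa\langle b_1,R_k\rangle+\kappa h\|b_1\|^2 .$$

Add the two inequalities, and use $h\le\frac12$ and $2\|b_1\|\|E_k\|\le\frac12\|b_1\|^2+2\|E_k\|^2$. This gives

$$V_{k+1}^2\le V_k^2+2\|E_k\|^2+2\|u_k\|V_{k+1}.$$

Sum this inequality, and apply the implication $X^2\le A+BX\Rightarrow X\le\sqrt A+B$ to $X=\max_{j\le k}V_j$. We get

$$V_k\le\Big(2\sum_{j<k}\|E_j\|^2\Big)^{1/2}+2\sum_{j<k}\|u_j\|.\tag{6}$$

**Induction.** Set $\Gamma:=7e^{2LM}$, and suppose that $V_j\le\Gamma K\rho$ for all $j\le k$. Below, $C$ depends only on $\kappa,L,M$.

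The path $(\bar x_j)$ has length at most $M+K\rho\le M+1$. So, for large $\tau$, all $x_j$ with $j\le k$ lie in the ball on which $J$ is Lipschitz. The remainder $\gamma_j:=c(x_j)-c(\bar x_j)-J_je_j$ then satisfies $\|\gamma_j\|\le CK^2\rho^2\le C\rho$.

Sum the second condition of Definition 1 for both orbits and subtract. For $j\le k$, this yields

$$\Big\|E_j-\gamma_j-h\sum_{i<j}a_i\gamma_i-h\sum_{i<j}a_iJ_i(e_i-e_{i+1})\Big\|\le\frac{2hK\rho}\kappa .$$

The matrices $a_iJ_i$ are bounded, and their total variation is at most $\kappa^{-1/2}+L(M+1)$. Summation by parts thus bounds $\|\sum_{i<j}a_iJ_i(e_i-e_{i+1})\|$ by $CK\rho$. Using $hK\ge1$ and then (5), we conclude that

$$\|E_j\|\le ChK\rho,\qquad h\|w_j\|\le CK\rho\qquad(j\le k).\tag{7}$$

In particular, $\|w_j\|\le C\tau K\rho\le C/K\le1$ for large $\tau$.

Now let $k<K'$. By the first condition of Definition 1, for $j\le k$ and large $\tau$,

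$$\|u_j\|\le Lh\|v_j\|\|e_j\|+2\rho\le Lh\|\bar v_j\|V_j+CK^2\rho^2+2\rho\le Lh\|\bar v_j\|V_j+3\rho .$$

By (7) and $h\sqrt K\le\tau^{-1/4}$, the first term of (6) is at most $K\rho$ for large $\tau$. Hence

$$V_i\le7K\rho+2Lh\sum_{j<i}\|\bar v_j\|V_j\qquad(i\le k+1).$$

The discrete Gronwall inequality gives $V_{k+1}\le7e^{2LM}K\rho$, which closes the induction. □

## C. Proofs for Section 6

### C.1. Proof of Theorem 6.1

**Local existence.** We have $\operatorname{Jac}g(\zeta)=\det(Dg(\zeta)+g(\zeta)\zeta^\top)$, where $Dg(\zeta)$ is extended by zero in the normal direction. So $\mathcal C$ is smooth by (F1) and (F2). Its first component has mean zero by a change of variables.

For a tangent vector field $W\in H^r$ and a function $e\in H^r$, the chain rule gives

$$\mathcal L(s,G)\big[\|G\|\,(W\circ g)+e\,g\big]=\big((\operatorname{div}(p_sW)\circ g)\operatorname{Jac}g,\ e\big).\tag{8}$$

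Given $u\in H_0^{r-1}$, the function $u':=(u/\operatorname{Jac}g)\circ g^{-1}$ lies in $H_0^{r-1}$ by (F3). The field $W=p_s^{-1}\nabla_{\mathbb S}\Delta^{-1}u'$ lies in $H^r$, as does $W\circ g$, and it makes the first component of (8) equal to $u$.

Thus $\mathcal L$ is surjective, and $\mathcal L^\dagger$ is smooth on $I\times\mathcal O$. Equation (2) therefore has a unique maximal solution. Along it, $\frac d{ds}\mathcal C(s,T_s)=0$, and hence $\mathcal C(s,T_s)=0$.

**Global existence.** Suppose that the maximal forward interval is $[0,s^*)$ with $s^*\le1$. Let $W_s:=-p_s^{-1}\nabla_{\mathbb S}\Delta^{-1}(p-1)$ be Moser's field, extended smoothly to $\mathbb R^{d+1}$. By (8), we have $\mathcal L[W_s\circ T_s]=-\partial_s\mathcal C$. The velocity $\partial_sT_s$ is the least-norm solution of the same equation. Since $\|T_s\|_\infty=1$, (F2) gives

$$\|\partial_sT_s\|_{\mathcal X}\le\|W_s\circ T_s\|_{\mathcal X}\le C(1+\|T_s\|_{\mathcal X}).$$

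By Gronwall's inequality, $T_s$ has bounded speed. So it converges in $\mathcal X$, and thus in $C^1$, to some $T$ as $s\uparrow s^*$.

The limit maps $\mathbb S$ to $\mathbb S$ and satisfies $\operatorname{Jac}T=1/(p_{s^*}\circ T)>0$. It is therefore a covering map. Its number of sheets is $\int\operatorname{Jac}T\,d\sigma=\lim_{s\uparrow s^*}\int\operatorname{Jac}T_s\,d\sigma=1$. Hence $T\in\mathcal O$, and the solution extends past $s^*$. This is a contradiction.

**Smoothness.** We use the symmetry argument of Ebin & Marsden (1970). For $Q\in SO(d+1)$, the map $G\mapsto G\circ Q$ is an isometry of $\mathcal X$, and $\mathcal C(s,G\circ Q)=\mathcal C(s,G)\circ Q$. Consequently,

$$\mathcal L(s,G\circ Q)[\chi\circ Q]=(\mathcal L(s,G)\chi)\circ Q,\qquad\mathcal L(s,G\circ Q)^\dagger[e\circ Q]=(\mathcal L(s,G)^\dagger e)\circ Q.\tag{9}$$

So $T_s\circ Q$ solves the differential equation in (2) with initial value $Q|_{\mathbb S}$. This initial value depends smoothly on $Q$. By smooth dependence on initial values, $(s,Q)\mapsto T_s\circ Q\in\mathcal X$ is smooth.

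Fix $\zeta_0\in\mathbb S$. Evaluation at $\zeta_0$ shows that $(s,Q)\mapsto T_s(Q\zeta_0)$ is smooth. Since $Q\mapsto Q\zeta_0$ is a surjective submersion, $(s,\zeta)\mapsto T_s(\zeta)$ is smooth. □

### C.2. Proof of Theorem 6.2

Consider smooth functions of $(t,\zeta)\in\mathbb R\times\mathbb S$, possibly depending smoothly on a parameter in a compact set. Call such a function *decaying* if it and all its derivatives are $O(e^{-|t|/2})$. Call it *settling* if its $t$-derivative is decaying. Let $\mathcal D$ and $\mathcal S$ denote, respectively, the decaying and the settling functions that vanish for $t\le0$.

Both properties are preserved by derivatives, by $\Theta^{\pm1}$ and $\Delta^{-1}$, by multiplication with settling functions, and by composition on the right with settling maps. A smooth function of a settling function is settling, provided that it is defined near the closure of the range. So is the inverse of a settling family of diffeomorphisms whose Jacobians are bounded below. These claims follow from the chain rule and Lemma 3.1.

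Let $G^{(0)}(t):=T_{s(t)}$ and $\mathcal L_t:=\mathcal L(s(t),G^{(0)}(t))$. Since $\dot s\in\mathcal D$, we have $\dot G^{(0)}\in\mathcal D$. We need two lemmas. The first shows that least-norm velocities are produced by discriminators.

**Lemma C.1.** *Let $u\in\mathcal D$ satisfy $u(t)\perp\ker\mathcal L_t$ in $\mathcal X$ for all $t$. Then $u=\Theta[\nabla\tilde\phi\circ G^{(0)}]$ for some $\phi\in\mathcal D$ whose first component has mean zero.*

*Proof.* Let $Z:=(\Theta^{-1}u)\circ(G^{(0)})^{-1}\in\mathcal D$. For every smooth divergence-free tangent field $W$, (8) shows that $(W/p_s)\circ G^{(0)}\in\ker\mathcal L_t$. Hence

$$0=\int\big\langle\Theta^{-1}u,\ (W/p_s)\circ G^{(0)}\big\rangle\,d\sigma=\int\langle Z,W\rangle\,d\sigma .$$

By the Helmholtz decomposition, the tangential part $Z^{\tan}$ equals $\nabla_{\mathbb S}\phi_1$ with $\phi_1:=\Delta^{-1}\operatorname{div}Z^{\tan}$. Set $\phi_2(\xi):=\xi^\top Z(\xi)$. On $\mathbb S$, we then have $\nabla\tilde\phi=\nabla_{\mathbb S}\phi_1+\phi_2\,\xi=Z$. □

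**Lemma C.2.** *Let $u\in\mathcal D$, and let $H\in\mathcal D$ be matrix-valued. Let $e\in\mathcal S$ be $\mathbb R^2$-valued, with first component of mean zero. Then there exist $\chi\in\mathcal S$ and $\phi\in\mathcal D$, with $\phi_1$ of mean zero, such that*

$$\dot\chi+\Theta[H\chi]+\Theta[\nabla\tilde\phi\circ G^{(0)}]=u,\qquad\mathcal L_t\chi=e .$$

*Proof.* Let $\chi$ solve the following linear equation in $\mathcal X$:

$$\dot\chi=(\mathrm{Id}-\mathcal L_t^\dagger\mathcal L_t)\big(u-\Theta[H\chi]\big)+\mathcal L_t^\dagger\big(\dot e-\dot{\mathcal L}_t\chi\big),\qquad\chi(0)=0.\tag{10}$$

It vanishes for $t\le0$. Applying $\mathcal L_t$ to (10) gives $\frac d{dt}(\mathcal L_t\chi)=\dot e$, so $\mathcal L_t\chi=e$.

By (9), the curve $\chi(t)\circ Q$ solves (10) with $G^{(0)},u,H,e$ composed with $Q$. The coefficient operator and the forcing term of that equation are smooth in $(t,Q)$. Each of their summands contains one of $u$, $H$, $\dot e$ or $\dot{\mathcal L}_t$. So they are $O(e^{-|t|/2})$, together with all their derivatives.

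Gronwall's inequality and induction on the order now show that all $Q$-derivatives of $\chi(t)\circ Q$ are bounded in $\mathcal X$. The equation then shows that $\dot\chi(t)\circ Q$ and all its derivatives are $O(e^{-|t|/2})$. Evaluating at $\zeta_0$, as in Section C.1, gives $\chi\in\mathcal S$.

Finally, $u-\Theta[H\chi]-\dot\chi$ lies in $\mathcal D$. By (10), it lies in the range of $\mathcal L_t^\dagger$, which is $(\ker\mathcal L_t)^\perp$. Lemma C.1 provides $\phi$. □

*Proof of Theorem 6.2.* We construct

$$G=\sum_{j<N}h^jG^{(j)},\qquad\phi=\sum_{j<N}h^j\phi^{(j)},$$

where $G^{(j)}\in\mathcal S$ for $j\ge1$, and every $\phi^{(j)}\in\mathcal D$ has first component of mean zero.

**Form of the residuals.** Consider any finite sums of this form. The set $\{T_s:0\le s\le1\}$ is compact in $\mathcal O$, so $G(t)\in\mathcal O$ for all $t$ when $|h|$ is small. With $h$ as a parameter, $q$ is settling.

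Write each difference quotient as an average, for instance $\int_0^1\dot G(t+\theta h)\,d\theta$. Then both residuals extend smoothly through $h=0$, with $\mathsf R_G$ decaying and $\mathsf R_D$ settling. Both vanish for $t\le-|h|$, and the first component of $\mathsf R_D$ has mean zero. So their Taylor coefficients at $h=0$ lie in $\mathcal D$ and $\mathcal S$, respectively, and the Taylor remainders are bounded uniformly in $t$. It suffices to cancel the coefficients of $h^0,\dots,h^{N-1}$.

**Order zero.** By (2), we have $\dot G^{(0)}\perp\ker\mathcal L_t$. Lemma C.1, applied to $-\dot G^{(0)}$, gives a $\phi^{(0)}$ that cancels the constant coefficient of $\mathsf R_G$. At $h=0$, we have $q=(1-s(t))(1-p,0)$, which satisfies $\dot q+aq=0$. So the constant coefficient of $\mathsf R_D$ vanishes as well.

**Order $j\ge1$.** Suppose that the terms of order less than $j$ leave residuals $h^ju_G+O(h^{j+1})$ and $h^ju_D+O(h^{j+1})$. Adding $h^j(\chi,\phi^{(j)})$ does not change the lower coefficients. It changes the coefficients of $h^j$ by

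$$\dot\chi+\Theta[H\chi]+\Theta[\nabla\tilde\phi^{(j)}\circ G^{(0)}]\qquad\text{and}\qquad(\partial_t+a)\big(D\mathcal M(G^{(0)})\chi\big),$$

where $H:=\nabla^2\tilde\phi^{(0)}\circ G^{(0)}\in\mathcal D$.

Let $z$ solve $\dot z+az=-u_D$ with $z(0)=0$. For $t\ge1$, we have $\ddot z+\dot z=-\dot u_D$, so $z\in\mathcal S$. Its first component has mean zero.

The definitions of $\mathcal M$ and $\mathcal C$ give

$$\mathcal M_1=\frac{p_s}{1+\mathcal C_1\circ g^{-1}},\qquad\mathcal M_2=\mathcal M_1\cdot(\mathcal C_2\circ g^{-1}).$$

We differentiate these identities at $G^{(0)}$, where $\mathcal C=0$. It follows that $D\mathcal M(G^{(0)})\chi=z$ is equivalent to

$$\mathcal L_t\chi=e:=\big((-z_1,z_2)/p_s\big)\circ G^{(0)} .$$

Here $e\in\mathcal S$ and $\int e_1\,d\sigma=-\int z_1\,d\sigma=0$. Lemma C.2, with $u=-u_G$, therefore provides $G^{(j)}:=\chi$ and $\phi^{(j)}$ that cancel both coefficients.

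**The bound on $q$.** All other claims now follow from the construction. The function $q$ is uniformly bounded in every $C^i$ norm. For $kh\ge1$, the definition of $\mathsf R_D$ gives

$$q((k+1)h)=(1-h)\,q(kh)+O(he^{-kh/2}+h^{N+1}).$$

Summing this recursion yields $q(kh)=O(e^{-kh/2}+h^N)$. □

## D. Proofs for Section 7

### D.1. Proof of Theorem 7.1

Here $\omega_j$ and $\omega_j'$ denote the initial hidden weights. The hidden-weight components of $c(x)$ vanish, and its $\beta_j$-component is

$$\frac1{\sqrt m}\cdot\frac1n\sum_i\big[\Phi_{\omega_j'}(G_x(\zeta_i))-\Phi_{\omega'_j}(\xi_i)\big].\tag{11}$$

For a vector $v$ with $\beta_j$-components $v_j$, let $D_v^{\rm lin}:=m^{-1/2}\sum_jv_j^\top\Phi_{\omega_j'}$. Then

$$J(x)^\top v=\frac1n\sum_i\partial_xG_x(\zeta_i)^\top\,\nabla D_v^{\rm lin}(G_x(\zeta_i)).\tag{12}$$

**Lemma D.1.** *For every $R$, there exists $L$, independent of $m$, $n$, $\ell$ and the random draws, such that the following holds when $\|x-x_0\|,\|y-y_0\|\le R$. The maps $x\mapsto J(x)$ and $x\mapsto G_x\in C^1(\mathbb S)$ are bounded by $L$ and $L$-Lipschitz. With $\Lambda_m:=\Lambda+m^{-1/2}$,*

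$$\|\nabla_yf(x,y)-c(x)\|\le L\Lambda_m\|y-y_0\|,\qquad\|\nabla_xf(x,y)-J(x)^\top(y-y_0)\|\le L\Lambda_m\|y-y_0\|^2 .$$

*Proof.* Every hidden weight lies in a fixed bounded set. There, $\psi$ and $\Phi$ are bounded and have bounded Lipschitz first derivatives, jointly in the weight and the input.

The blocks of $\partial_xG_x$ that belong to a neuron $(\alpha,\omega)$ are $m^{-1/2}\psi_\omega\,\mathrm{Id}$ and $m^{-1/2}\alpha\nabla_\omega\psi_\omega^\top$. By the Cauchy–Schwarz inequality, both $G_x\in C^1(\mathbb S)$ and $\partial_xG_x(\zeta)$ are bounded and Lipschitz in $x$. Likewise, $\nabla D^{\rm lin}_v$ is bounded and Lipschitz with constant $C\|v\|$. The claims on $J$ follow from (12).

Let $t:=\|y-y_0\|$. The same argument gives, uniformly in the input,

$$|D_y|+\|\nabla D_y\|\le Ct,\qquad\|\nabla_yD_y\|\le C,$$

$$\|\nabla_yD_y-\nabla_yD_{y_0}\|\le\frac{Ct}{\sqrt m},\qquad\|\nabla D_y-\nabla D^{\rm lin}_{y-y_0}\|\le\frac{Ct^2}{\sqrt m}.$$

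Also $|\ell'(\pm D_y)-1|\le C\Lambda t$. Substituting these bounds into the gradients of (1) proves the lemma. □

*Proof of Theorem 7.1.* Throughout, $n$ is large. Apply Theorem 6.2 with an integer $N\ge1/(2\delta)$, so that $h^N\le n^{-1/2}$. Write $G_k,\phi_k,q_k$ for the values at $t=kh$.

**Step 1: Weights of the approximate solution.** Define

$$A_k:=\Psi^*\Theta^{-1}(G_k-\mathrm{id}),\qquad B_k:=\Psi^*\Theta^{-1}\phi_k .$$

Then $G_k=\mathrm{id}+\Psi A_k$, and $\tilde\phi_k=\int B_k(\omega)^\top\Phi_\omega\,d\pi$ on $\Sigma$. We also have $A_0=0$ and $B_0=0$. On the support of $\pi$, we have $\|A_k\|\le C$ and $\|B_k\|\le Ce^{-kh/2}$.

Apply $\Psi^*\Theta^{-1}$ to $\mathsf R_G$ and $\Psi^*$ to $\mathsf R_D$. Uniformly on the support of $\pi$, this gives

$$\begin{aligned}A_{k+1}-A_k&=-h\Psi^*[\nabla\tilde\phi_k\circ G_k]+O(h^N),\\B_{k+1}-B_k&=\kappa\big[a_k\Psi^*q_k+\tau(\Psi^*q_{k+1}-\Psi^*q_k)\big]+O(h^N).\end{aligned}\tag{13}$$

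By a change of variables,

$$\Psi^*q_k(\omega)=\int\Phi_\omega\circ G_k\,d\sigma-\int\Phi_\omega\,p\,d\sigma .$$

Let $\bar x_k$ have output weights $A_k(\omega_j)/\sqrt m$ and hidden weights $\omega_j$. Let $\bar v_k$ have $\beta_j$-components $B_k(\omega'_j)/\sqrt m$ and zero hidden components. Then $(\bar x_0,\bar v_0)=(x_0,0)$. Moreover, one deterministic constant $M$ bounds $\|\bar x_k-x_0\|$, $\|\bar v_k\|$ and $h\sum_k\|\bar v_k\|$.

**Step 2: Sampling.** Let $\varsigma:=\sqrt{\log n/n}$. For $k\le K$, consider the following empirical averages:

1. $G_{\bar x_k}(\zeta)$ and its derivative in $\zeta$, indexed by $\zeta\in\mathbb S$. Their means are $G_k(\zeta)$ and its derivative.
2. $\nabla D_{\bar v_k}^{\rm lin}(\xi)$, indexed by $\xi\in\Sigma$. Its mean is $\nabla\tilde\phi_k(\xi)$.
3. The averages over $i$ of $\psi_\omega(\zeta_i)\nabla\tilde\phi_k(G_k(\zeta_i))$, of $\Phi_\omega(G_k(\zeta_i))$ and of $\Phi_\omega(\xi_i)$, indexed by $\omega$ in the support of $\pi$.

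Each is an average of at least $n$ i.i.d. terms that are uniformly bounded and uniformly Lipschitz in the index. Each index set has a $1/n$-net of size $O(n^{d+1})$, and $K\le n$. By Hoeffding's inequality and a union bound, all these averages are within $C\varsigma$ of their means with probability at least $1-1/n$. We work on this event from now on.

**Step 3: The sampled sequence is an approximate orbit.** By (11) and items 1 and 3, the $\beta_j$-component of $c(\bar x_k)$ is

$$m^{-1/2}\big(\Psi^*q_k(\omega_j')+O(\varsigma)\big).$$

By (12) and items 1–3, the $\alpha_j$-component of $J(\bar x_k)^\top\bar v_k$ is

$$m^{-1/2}\big(\Psi^*[\nabla\tilde\phi_k\circ G_k](\omega_j)+O(\varsigma)\big).$$

Its hidden components have total norm $O(m^{-1/2})$. By (13), the sequence $(\bar x_k,\bar v_k)$ is therefore a $\rho$-orbit with $\rho:=C_1\tau\varsigma$, for any sufficiently large constant $C_1$.

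On $\mathbb S$, the initial neurons satisfy $\psi_\omega\le9$ and $\|\nabla_{\mathbb S}\psi_\omega\|\le6$. Hence $\|\partial_xG_{\bar x_k}(\zeta)\|\le9+o(1)$. At $\xi\in\mathbb S$, the derivative of $\Phi_\omega$ has the orthogonal rows $\nabla_{\mathbb S}\psi_\omega(\xi)$ and $\psi_\omega(\xi)\xi$, so its norm is at most 9. The values of $G_{\bar x_k}$ lie within $O(h+\varsigma)$ of $\mathbb S$. Thus (11) gives $\|J(\bar x_k)\|\le81+o(1)\le\kappa^{-1/2}$.

Finally, $\tau\le K\le\tau^{3/2}$, and $K^3\rho=\tilde O(n^{4\delta-1/2})\le1$. Together with Lemma D.1, this verifies all the hypotheses of Theorem 5.1.

**Step 4: The iterates form an approximate orbit.** Let $v_k:=\eta_x(y_k-y_0)$, and suppose that $(x_j,v_j)_{j\le k}$ is a $\rho$-orbit for some $k<K$. By Theorem 5.1,

$$\|x_k-x_0\|\le M+2,\qquad\|y_k-y_0\|\le\eta_y(M+1)/\kappa .$$

We use Lemma D.1 with $R=(M+3)/\kappa$, and note that $\eta_y\Lambda_m\le2n^{-1/2}$. The first residual of Definition 1 at step $k$ is at most

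$$h\eta_xL\Lambda_m\|y_k-y_0\|^2\le Cn^{-1/2}.$$

In particular, $\|x_{k+1}-x_0\|\le M+3$. The second residual is then at most

$$\kappa(1+2\tau)L\Lambda_m\|y_k-y_0\|\le C\tau n^{-1/2}.$$

These constants do not depend on $C_1$, so both residuals are at most $\rho$ once $C_1$ is large. By induction, the whole run is a $\rho$-orbit. Theorem 5.1, Lemma D.1 and item 1 of Step 2 now give, for every $k\le K$,

$$\|G_{x_k}-G_k\|_{C^1}\le C(K\rho+\varsigma)\le\varepsilon_n:=Cn^{-1/2+2\delta}(\log n)^{3/2}.\tag{14}$$

**Step 5: Densities.** The diffeomorphisms $\bar g_k:=G_k/\|G_k\|$ are bounded in $C^2$, and their Jacobians are bounded below. By (14), the map $g_k$ has a positive Jacobian and is homotopic to $\bar g_k$. So it is a diffeomorphism. Since $\mathcal M_1(G_k)$ is uniformly Lipschitz,

$$\hat p_k\circ g_k=\frac1{\operatorname{Jac}g_k}=\mathcal M_1(G_k)\circ\bar g_k+O(\varepsilon_n)=\mathcal M_1(G_k)\circ g_k+O(\varepsilon_n).$$

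Thus $\hat p_k=\mathcal M_1(G_k)+O(\varepsilon_n)$ uniformly on $\mathbb S$. We have $\mathcal M_1(G_k)=p_{s(kh)}+O(h)$ and $\varepsilon_n=O(h)$, which proves (4).

Since $Kh\ge\log n$, Theorem 6.2 gives $q_K=O(n^{-1/2})$. Therefore

$$\mathcal M_1(G_K)=p+O(n^{-1/2}),\qquad\|G_K\|-1=\frac{\mathcal M_2(G_K)}{\mathcal M_1(G_K)}\circ\bar g_K=O(n^{-1/2}).$$

Combined with (14) and $\min p>0$, this proves (3).

**Uniformity.** Let $p$ range over the positive densities in a finite-dimensional space. Its coordinates then enter (2) and (10) as additional smooth parameters, just as $Q$ does. So all bounds in Appendix C are uniform on compact sets of such densities. The constants in Steps 1–5 depend on $p$ only through these bounds and $\min p$. □

### D.2. Proof of Corollary 7.2

As $j\to\infty$, the density proportional to $(2+\xi_0^\top\xi)^j$ concentrates at $\xi_0$. By rotation invariance, it does so uniformly in $\xi_0$. Choose $j$ so that the expected displacement is at most $\varepsilon/2$.

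The perturbed samples are i.i.d. from a law within $\varepsilon/2$ of $\nu$ in $W_1$. Its density is a polynomial of degree at most $j$ with values in $[3^{-j},3^j]$. Such densities form a compact set in a finite-dimensional space, so Theorem 7.1 applies with constants independent of $\nu$.

The $W_1$ distance from this law to the law of $G_{x_K}(\zeta)$ is at most a constant times the left side of (3). It remains to take $n\ge1/\varepsilon$ large enough that this distance is at most $\varepsilon/2$. □
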